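# How Much of an Explanation Can an Attack Preserve? The Critical Interaction Order for Random Subspace Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Random subspace method classifies an input by a vote over random groups of $k$ of its $d$ features. EnsembleSHAP (Wang & Jia, 2026) recycles these votes into importance scores, with the aim of exposing any attacker who changes the prediction. We ask how much of an explanation an attacker can leave exactly intact when interactions between features are reported too. For $T$ modified features and a sampling ratio $q=k/d<1/2$, we show that the critical interaction order for large $d$ is

$$m^*=2qT-\Theta\big((Tq(1-q)(1-2q))^{1/3}\big)+O(1),$$

with absolute constants. For $q\ge 1/2$ it is $T-1$. Below this order, for a suitable base model, an attack overturns a unanimous vote and preserves all differences between scores of the same order. Above it, the same votes certifiably reveal a modified feature, in a list whose length is independent of $d$. Other scoring rules do not avoid the barrier: detection needs $\Omega(d^{m^*})$ constant-accuracy averages of the votes, and $O(d^{m^*+1})$ suffice.

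## 1 Introduction

Random subspace method (Ho, 1998) underlies certified defenses against sparse attacks (Levine & Feizi, 2020; Zeng et al., 2023) and defenses against jailbreaking (Cao et al., 2023). When such a defense fails, its user wants to know which features were responsible. EnsembleSHAP (Wang & Jia, 2026) scores each feature by the votes of the groups that contain it. The reasoning is that an attacker controls only the groups containing a modified feature, so winning the vote should raise the scores of those features.

However, a group may contain several modified features, and its vote need not be monotone in their number. The attacker's effects on the scores can therefore cancel. The natural response is to score pairs, triples and larger sets, which the same votes allow. This raises a question that, to our knowledge, has not been studied: *up to what order can an attacker keep the explanation unchanged?*

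**Our contributions.** We determine this order up to the constant in its second term, uniformly in $T$ and $q$ (Theorem 1). Below it, we give an exactly explanation-preserving attack and a lower bound for every explainer that works from averages of the votes (Theorem 2). Above it, we prove certified detection, for every attack budget (Theorem 3). Finally, we show that majority vote is a boundary case: if the attacker needs more than half of the votes, the second term grows from $T^{1/3}$ to $T^{1/2}$ (Theorem 4).

## 2 Background and Related Work

### 2.1 Random Subspace Method

A *group* $z$ is a uniformly random $k$-subset of $[d]$, and $z_i$ indicates whether $i\in z$. For an input $\mathbf x$, let $g_c(z)$ be the probability that the base model outputs the label $c\in[C]$ when it sees only the features in $z$. The ensemble outputs a label maximizing $p_c(\mathbf x)=\mathbb E g_c(z)$. For a set $S$ of at least $k$ features, put $p_c(S)=\mathbb E[g_c(z)\mid z\subseteq S]$. For smaller $S$, put $p_c(S)=1/C$. An input with label $\hat y$ is *unanimous* if $g_{\hat y}\equiv1$.

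### 2.2 Feature Attribution

The EnsembleSHAP score is $\alpha_i^c=\frac1k\mathbb E[z_i\,g_c(z)]$. Wang & Jia prove that it ranks features as the Shapley value of $S\mapsto p_c(S)$ does. Interaction indices (Grabisch & Roubens, 1999; Sundararajan et al., 2020) extend the Shapley value to sets of features.

**Limitations of existing guarantees.** Explanation-preserving attacks have been demonstrated empirically (Zhang et al., 2020). The only certificate against them that we know is Theorem 1 of Wang & Jia. For a unanimous input and $d\to\infty$, its two conditions require $2qT(1-(1-q)^T)\le1$ or $qT\le 1$. It therefore certifies nothing there once $qT>1$.

**Related moment problems.** Our attack is a biased correlation-immune function (Siegenthaler, 1984). Deriving statistical query lower bounds from such functions is an established technique (Kearns, 1998; Dachman-Soled et al., 2015).

The closest mathematical work asks how many moments a distribution on the positive integers can share with a binomial or Poisson law. Benjamini et al. (2012, Theorem 27) bound this number by $2qT$ for $\mathrm{Bin}(T,q)$. Their construction loses a factor $O(\log(1/q))$. The Poisson case is the model sieve problem of Selberg (1991). There, Brady (2017) proved Selberg's leading term optimal and obtained a cube-root improvement to his bound. The constant $2$ and the exponent $1/3$ thus have precedents.

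Those problems require only a nonnegative density, whereas an attack needs a density that is also at most $2$. We use the test polynomials behind Selberg's bound and behind Theorem 23 of Benjamini et al., and rederive their properties. The new steps are a bounded construction that loses only a cube root, and a matching bound that is uniform in $q$.

## 3 Attack and Detector Design

### 3.1 Problem Formulation

The attacker modifies a set $A$ of at most $T$ features, producing an input $\mathbf x'$ with votes $g'_c$. Then $g'_c(z)=g_c(z)$ whenever $z\cap A=\emptyset$. As usual for black-box certificates, this is the only restriction: every such pair $(g,g')$ arises from some base model.

We fix $T$, $C$ and $q\in(0,1)$. "Large $d$" refers to $d\to\infty$ with $k/d\to q$. Define

$$\chi_I(z)=\prod_{i\in I}\frac{z_i-k/d}{\sqrt{(k/d)(1-k/d)}},\qquad \hat g_c(I)=\operatorname{Cov}(g_c,\chi_I).$$

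The *order-$m$ explanation* consists of all $\hat g_c(I)$ with $1\le|I|\le m$. An attack is *$m$-preserving* if it changes none of these numbers. For $m=1$, this says that every $\alpha_i^c-p_c/d$ is unchanged.

The definition also covers every index of the form $\sum_S w(|I|,|S|,|S\cap I|)\,p_c(S)$, including the Shapley, Banzhaf and Shapley–Taylor indices. By symmetry, such an index is a constant plus $\mathbb E[g_c(z)W(|z\cap I|)]$, and $W(|z\cap I|)$ is a polynomial of degree at most $|I|$ in the $z_i$. So for $|I|\le m$, an $m$-preserving attack shifts the index by an amount that depends only on $|I|$.

### 3.2 Design Goal

The attacker wants an $m$-preserving attack that changes the prediction. The defender wants to report $e$ features, with $e$ independent of $d$, so that every successful attack has a modified feature among them. The defender may use only the ensemble's votes on $\mathbf x'$.

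### 3.3 Our Design

**The attack.** For large $d$, the count $J=|z\cap A|$ is close in law to $X\sim\mathrm{Bin}(T,q)$. A *profile of order $m$* is a function $F:\{0,\dots,T\}\to[-1,1]$ such that

$$F(0)=1,\qquad \mathbb E[F(X)P(X)]=0\ \text{ for every polynomial $P$ of degree at most }m.$$

It is *strict* if $|F(j)|<1$ for all $j\ge1$. Let $m^*=m^*(T,q)$ be the largest order of a profile, where order $-1$ imposes no orthogonality. The attack adds a multiple of $1-F(J)$ to the probability of a wrong vote.

**The detector.** The defender reports the $e$ features with the largest scores

$$\alpha_i^{(m)}=\max\{|\hat g'_c(I)|:\ c\in[C],\ i\in I,\ |I|\le m\}.$$

## 4 Theoretical Analysis

We first compute $m^*$. We then show that it separates invisible attacks from certified detection.

### 4.1 The Critical Order

**Theorem 1.** *If $q\ge1/2$, then $m^*=T-1$. If $q<1/2$, put $\ell=(Tq(1-q)(1-2q))^{1/3}$. Then, for an absolute constant $\kappa>0$,*

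$$2qT-\tfrac52\ell-6\;<\;m^*\;\le\;\min\{2qT,\ 2qT-\kappa\ell+2\}.$$

Here $qT$ and $\ell^3$ are the first and third cumulants of $X$. The two bounds are proved in Appendices A and B.

### 4.2 Explanation-Preserving Attacks

A *statistical query of tolerance $\xi$* specifies a function $\psi(z,c)\in[-1,1]$. The answer is its expectation over a random group and its vote, with arbitrary error at most $\xi$. This models an explainer that averages quantities over the recorded votes, possibly adaptively. EnsembleSHAP uses $O(d)$ such averages.

**Theorem 2.** *Let $m\ge0$ be the order of a strict profile. Every $0\le m<m^*$ qualifies. For two labels and large $d$, the following hold.*

*(a) Suppose that $p=p_{\hat y'}(\mathbf x)<1/2$ and $g_{\hat y'}\le2p$, as for a unanimous input. For every $A$ of size $T$, there are votes $g'$ that give an $m$-preserving attack with $p_{\hat y'}(\mathbf x')>1/2$.*

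*(b) Apply this attack to a unanimous input, with $A$ uniformly random. Suppose that an explainer makes $M$ statistical queries of tolerance $\xi$ and reports $e$ features. For suitable valid answers, its report meets $A$ with probability at most*

$$\frac{eT}{d}+\frac{4M}{\xi^2\left(\binom d{m+1}-\binom dm\right)}.$$

The base model in (a) is randomized. For a unanimous input, a deterministic base model achieves the same preservation up to $2^{-\Omega(d)}$. The proofs are in Appendix C.

### 4.3 Certified Detection of Adversarial Features

**Theorem 3.** *Let $m\ge1$, and assume one of the following.*

*(a) The input is unanimous and $m>m^*$.*

*(b) We have $q<1/2$, and for a fixed $\Delta\in(0,1]$,*

$$p_{\hat y}(\mathbf x\setminus A)-\max_{c\ne\hat y}p_c(\mathbf x\setminus A)\ge\Delta,\qquad m\ge2qT+2\big(T\ln^2(4/\Delta)\big)^{1/3}+2.$$

*Then there is an $e$, independent of $d$, the input and the base model, with the following property for large $d$. Whenever the attack changes the prediction, the top $e$ features under $\alpha^{(m)}$ include a modified feature. The same holds when the scores are estimated by $O(d^m)$ statistical queries of sufficiently small constant tolerance. It holds with probability $1-\beta$ when they are estimated from $O(\log(d/\beta))$ independent votes.*

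The proof is in Appendix D. When $m^*\ge1$, Theorems 2(b) and 3(a) place the number of averages needed for detection between $\Omega(d^{m^*})$ and $O(d^{m^*+1})$. Theorem 2(a) also applies to $g_{\hat y'}\equiv(1-\Delta)/2$. So for $q<1/2$ and every fixed margin $\Delta$, the worst-case critical order is $2qT+O(T^{1/3})$.

### 4.4 Threshold Voting

Some defenses reject an input unless a share $\mu$ of the votes accept it. The jailbreaking defense evaluated by Wang & Jia has $\mu=0.9$. Define $m^*_\mu$ like $m^*$, but with profiles taking values in $[-(1-\mu)/\mu,\,1]$.

**Theorem 4.** *Fix $q<1/2$ and $\mu\in(0,1)$. For unanimous inputs and an attacker who needs the share $\mu$, there are $m$-preserving attacks for $0\le m<m^*_\mu$, and certified detection holds for $m>m^*_\mu$. As $T\to\infty$,*

$$0\le 2qT-m_\mu^*=\begin{cases}O(T^{1/3}),&\mu\le1/2,\\ \Theta(T^{1/2}),&\mu>1/2.\end{cases}$$

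The proof is in Appendix E.

## 5 Applications

**Certified defense.** At the default dropping rate of Wang & Jia, $q=0.2$. For $T=7$, take

$$F=\left(1,-\tfrac67,0,\tfrac{32}{35},0,0,0,0\right).$$

The products $F(j)\Pr(X=j)$ are proportional to $(2,-3,0,1,0,\dots)$, so $F$ is a strict profile of order $1$. On long inputs, seven modified words can therefore overturn a unanimous vote while all words receive exactly the same EnsembleSHAP score.

**Limited independence.** Benjamini et al. ask for the least number $n_c(m,1-q)$ of $m$-wise independent $\mathrm{Bernoulli}(q)$ bits that are never all zero. For $q\le1/2$ they prove $n_c\ge m/(2q)$. When $1/q$ is a prime power, they prove $n_c=O(\frac mq\log\frac1q)$. Reweighting $T$ independent bits by $1-F(X)$, where $X$ is their sum, gives such a distribution. Theorem 1 therefore yields

$$n_c(m,1-q)=\frac{m+O(m^{1/3})}{2q}\qquad\text{uniformly in }q\le\tfrac12,\ m\ge1 .$$

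## 6 Conclusion and Future Work

An attacker can hide from interactions up to about twice the mean number of modified features in a group, and no further. Our attacks use worst-case base models, so they limit what can be certified and do not measure the vulnerability of trained models. Three questions remain: 1) the constant in front of $\ell$; 2) a practical value of $e$, which we obtain by compactness; and 3) the power of explainers that make new, correlated queries to the base model, which Theorem 2(b) does not cover.

## A Proof for the Lower Bound in Theorem 1

Throughout the appendices,

$$\rho=1-q,\quad \gamma=q/\rho,\quad \eta=1-2q,\quad \sigma^2=Tq\rho,\quad \pi_j=\Pr(X=j)=\rho^T\tbinom Tj\gamma^j.$$

Thus $\ell^3=\eta\sigma^2$. Other auxiliary symbols are local to each appendix.

**Lemma 1.** *A function $F$ on $\{0,\dots,T\}$ is $\pi$-orthogonal to all polynomials of degree at most $m$ if and only if $F(j)=(-\gamma)^{-j}Q(j)$ for a polynomial $Q$ with $\deg Q\le T-m-1$.*

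*Proof.* For such an $F$, we have $\mathbb E[FP]=\rho^T\sum_j(-1)^j\binom Tj Q(j)P(j)$, which vanishes because $\deg QP<T$. Both spaces have dimension $\max\{T-m,0\}$. ∎

In particular $m^*\le T-1$. For $q\ge1/2$, the profile $F(j)=(-\gamma)^{-j}$ attains this bound. For the rest of Appendices A and B, let $q<1/2$.

*Proof sketch.* By Lemma 1, we need a polynomial of low degree whose product with $\gamma^i$ has its largest absolute value far to the right. We use the Taylor coefficients of a power of a Blaschke factor, whose size is studied by Szehr & Zarouf (2020). A test function locates the last peak. A discrete form of Sonin's energy method (Szegő, 1975, §7.31) bounds the earlier terms.

*Proof.* Choose the integer $n$ so that $\Gamma=n-\eta T$ lies in $[\frac52\ell+4,\frac52\ell+5)$. It suffices to show

$$m^*\ge T-n-1=2qT-\Gamma-1.$$

This is trivial if $\Gamma>2qT$, so assume $\Gamma\le2qT$.

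**The sequence.** Write $B(t)=\big(\frac{t-\gamma}{1-\gamma t}\big)^n=\sum_i b_it^i$ and $y_i=\pm\, i\,b_i$. By partial fractions, $y_i$ is $\gamma^i$ times a polynomial of degree at most $n$, for all $i\ge0$. Also $y_0=0$ and $y_1\ne0$. Choose the sign so that $y_i>0$ for large $i$.

Comparing coefficients in $(t-\gamma)(1-\gamma t)B'=n(1-\gamma^2)B$ gives, for $i\ge1$,

$$v_i:=\frac{y_{i-1}+2y_i+y_{i+1}}4=\lambda(i)\,y_i,\qquad \lambda(x)=1-\frac{\eta(n-\eta x)}{4q\rho x}.\tag{1}$$

The function $\lambda$ is increasing and concave on $x>0$, and $\lambda(T+\Gamma/\eta)=1$. Since $\eta\Gamma\le 2qT\le4\sigma^2$, we have $0\le\lambda(T)<1$.

The sequence $y_i$ is eventually decreasing. Let $i^*$ be the least index from which it is positive and nonincreasing. Then $i^*\ge1$ and $y_{i^*-1}<y_{i^*}$. By (1), $\lambda(i^*)<1$.

**Locating the last peak.** We claim that $i^*>T+\Gamma/(2\eta)$. Put $w=\frac32\ell+2$, $u=\eta/w$ and $\phi_i=(1-u)^i$. By (1),

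$$\sum_{i>i^*}\big[(\phi_i-\phi_{i+1})^2-4(1-\lambda(i))\phi_i^2\big]=\Big(\frac{y_{i^*}}{y_{i^*+1}}-1\Big)\phi_{i^*+1}^2+\sum_{i>i^*}y_iy_{i+1}\Big(\frac{\phi_i}{y_i}-\frac{\phi_{i+1}}{y_{i+1}}\Big)^2\ge0 .$$

Let $\bar x$ be the mean of the indices $i>i^*$ under weights proportional to $\phi_i^2$. Then

$$\bar x=i^*+\frac1{u(2-u)}\le i^*+\frac{w+1}{2\eta}.$$

Since $1-\lambda$ is convex, Jensen's inequality gives $4(1-\lambda(\bar x))\le u^2$. That is, $n-\eta\bar x\le q\rho\,\eta\bar x/w^2$.

If the claim fails, then $n-\eta\bar x\ge(\Gamma-w-1)/2\ge(\ell+1)/2$. In particular $\eta\bar x\le n$, and so

$$\frac{\ell+1}2\le\frac{q\rho n}{w^2}\le\frac{\ell^3+\Gamma/4}{w^2}\le\frac{4\ell}9+\frac5{16}.$$

This contradiction proves the claim. Concavity of $\lambda$ now gives

$$\lambda(i^*)>\frac{1+\lambda(T)}2\ge\max\Big\{\frac12,\sqrt{\lambda(T)}\Big\}.\tag{2}$$

**Bounding the earlier terms.** Put $s_i=(y_{i+1}+y_i)/2$ and $\delta_i=(y_{i+1}-y_i)/2$. For $1\le i\le i^*$, put $\omega_i=\lambda(i)/(1-\lambda(i))$, which increases with $i$. By (1),

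$$s_i+s_{i-1}=2\lambda(i)y_i,\qquad \delta_i-\delta_{i-1}=2(\lambda(i)-1)y_i,\qquad s_i-s_{i-1}=\delta_i+\delta_{i-1}.$$

Hence

$$E_i:=s_i^2+\omega_i\delta_i^2=s_{i-1}^2+\omega_i\delta_{i-1}^2,$$

and so $E_1\le\dots\le E_{i^*}$. Substituting $s_i=y_i+\delta_i$ gives two further expressions:

$$E_i=y_i^2+\frac{\delta_i\delta_{i-1}}{1-\lambda(i)}=\lambda(i)y_i^2+\frac{\big((1-\lambda(i))y_i+\delta_i\big)^2}{1-\lambda(i)}.$$

The first shows that $E_{i^*}\le y_{i^*}^2$. The second then shows that $\lambda(i)y_i^2\le y_{i^*}^2$ for $1\le i\le i^*$. So if $i\le T$ and $\lambda(i)\ge0$, then (2) gives

$$|v_i|\le\sqrt{\lambda(T)}\,y_{i^*}<v_{i^*}.$$

The indices with $\lambda(i)<0$, if there are any, form an interval $[1,i_0]$ with $i_0<T$. Let $\tilde y_i=\pm(-1)^iy_i$, with the sign chosen so that $\tilde y_1>0$. Then

$$\tilde y_{i+1}-2\tilde y_i+\tilde y_{i-1}=-4\lambda(i)\tilde y_i.$$

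By induction, the increments $\tilde y_{i+1}-\tilde y_i$ are positive and increasing for $0\le i\le i_0$, and they equal $2|s_i|$. Since $\omega_{i_0+1}\ge0$, for $1\le i\le i_0$ we obtain

$$2|v_i|=|s_i|-|s_{i-1}|\le|s_{i_0}|\le\sqrt{E_{i_0+1}}\le y_{i^*}.$$

By (2), again $|v_i|<v_{i^*}$.

**The profile.** Since $v_i\to0$, the maximum of $|v_i|$ over $i\ge1$ is attained at some index $i_1$. By the previous step, $i_1>T$. Define

$$F(j)=(-1)^j\,v_{i_1-j}/v_{i_1},\qquad 0\le j\le T.$$

Then $F(0)=1$ and $|F|\le1$. By its definition in (1), $v_i$ is $\gamma^i$ times a polynomial of degree at most $n$. By Lemma 1, $F$ has order $T-n-1$. ∎

## B Proof for the Upper Bound in Theorem 1

*Proof sketch.* If the order is close to $2qT$, one test polynomial forces $F$ towards $-1$ wherever that polynomial is large. A second forces $F$ towards $+1$. We show that both are large at many of the same integers.

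*Proof.* Let $F$ be a profile of order $m$. For $m\le0$ the bound follows from $\ell\le1+qT$. Otherwise put $n=\lceil m/2\rceil$ and $s=qT-n$, so that $m\le2qT-2s$. We must show that $s\ge0$ and $s+1\gtrsim\ell$. All implied constants in this proof are absolute.

**Two identities.** Let $G_j(t)=(1-t)^j(1+\gamma t)^{T-j}$, and define

$$U(j)=[t^{n-1}]\frac{G_j(t)}{1-t},\qquad V(j)=[t^{n-1}]\frac{G_j(t)}{(1-t)^2}.$$

Both are polynomials in $j$ of degree at most $n-1$. Writing $X$ as a sum of independent bits gives

$$\mathbb E[G_X(t)G_X(t')]=(1+\gamma tt')^T,$$

$$\mathbb E[XG_X(t)G_X(t')]=qT(1-t)(1-t')(1+\gamma tt')^{T-1}.$$

Put $\Phi=\Pr(X<n)$ and $\Psi=\mathbb E(n-X)_+>0$, and let $X'\sim\mathrm{Bin}(T-1,q)$. Extracting coefficients gives

$$\pi_0U(0)=\pi_0\mathbb EU^2=\Phi,\qquad \pi_0\mathbb EV^2=\mathbb E(n-X)_+^2,\qquad \pi_0\mathbb E[XV^2]=\sigma^2\Pr(X'<n).$$

Every function $f$ satisfies $\mathbb E[(qT-X)f(X)]=\sigma^2\,\mathbb E[f(X')-f(X'+1)]$. Taking $f(j)=(n-j)_+$ yields $\pi_0\mathbb E[(X-1)V^2]=s\Psi$.

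For $j\ge1$, define the nonnegative numbers

$$u_j=\pi_0\pi_jU(j)^2,\qquad v_j=\pi_0\pi_j(j-1)V(j)^2/\sigma^2.$$

The polynomials $U^2$ and $(j-1)V^2$ have degree at most $2n-1\le m$. Orthogonality and $F(0)=1$ therefore give

$$\sum_{j\ge1}u_j(1+F(j))=\Phi(1-2\Phi),\qquad \sum_{j\ge1}v_j(1-F(j))=\frac{s\Psi}{\sigma^2}.\tag{3}$$

The second identity shows that $s\ge0$, and hence $m\le2qT$. This step uses only $F\le1$.

We may now assume that $\ell$ exceeds a large absolute constant and that $s\le a:=\ell/10$, since otherwise $s+1\gtrsim\ell$ already holds. We have $\Psi\le\sigma$, and the Berry–Esseen theorem gives $1-2\Phi\lesssim(s+1)/\sigma$. Adding the two identities in (3) gives

$$\sum_{j\ge1}\min(u_j,v_j)\lesssim\frac{s+1}\sigma.\tag{4}$$

It remains to show that the left side is $\gtrsim\ell/\sigma$.

**A recurrence.** The identity $\rho(1+\gamma t)+q(1-t)=1$ gives $V(j+1)=\rho U(j)+qU(j+1)$. The function $H=G_j/(1-t)$ satisfies

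$$(T-1)H-tH'=\frac{(j-1)H}{1-t}+\frac{(T-j)H}{1+\gamma t},$$

so $(T-n)U(j)=(j-1)V(j)+(T-j)V(j+1)$. Put $W(j)=-(j-1)V(j)$ and $S=q(T-n)=\sigma^2+qs$. The two relations become

$$q(T-j)U(j+1)=(s+\rho j)U(j)+W(j),$$

$$q(T-j)W(j+1)=-j\big(SU(j)+qW(j)\big).$$

Define $r_j=W(j)/U(j)$, $S_j=S-q^2j$, and

$$M_j=S_j-\Big[\eta j+2s\rho+\rho^2+\frac{s(s+\rho)}j+(s+\eta j+\rho)\frac{r_j}j\Big].$$

Applying the recurrence twice gives

$$U(j+2)=\frac{-jM_j\,U(j)}{q^2(T-j)(T-j-1)},\qquad r_{j+2}=\frac{j+1}j\cdot\frac{S(s+\eta j)+S_jr_j}{M_j}.\tag{5}$$

Put $L=a/\eta$. Then $a^2L=\eta^2L^3=\sigma^2/1000$, and $a\le L\le T/4000$.

We show by induction over odd $j\le L$ that $U(j)\ne0$ and $0\le r_j\le4a(j-1)$. For $j=1$, we have $U(1)=\binom{T-1}{n-1}\gamma^{n-1}$ and $r_1=0$. Under the hypothesis at $j$, the bracket in $M_j$ lies in $[0,18a^2]$. Also $S_j\ge0.999S\ge0.999\sigma^2$. Hence

$$\Big(1-\frac1{50L}\Big)S_j\le M_j\le S_j.\tag{6}$$

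By (5) and (6), $U(j+2)\ne0$ and

$$r_j+\eta j\le r_{j+2}\le(j+1)\frac{3a+4a(j-1)}{j-1/50}\le4a(j+1).$$

This completes the induction. Summing the left inequality gives $r_j\ge\eta(j-1)^2/4$.

**The overlap.** Since $S_j\ge q\rho(T-j)$, (5) and (6) give, for odd $j\le L$,

$$\frac{u_{j+2}}{u_j}=\frac{j^2}{(j+1)(j+2)}\cdot\frac{M_j^2}{q^2\rho^2(T-j)(T-j-1)}\ge\Big(\frac{2j-1}{2j+3}\Big)^{3/2}\Big(1-\frac1{50L}\Big)^2 .$$

Here we used that both $\frac j{j+2}$ and $\big(\frac j{j+1}\big)^2$ are at least $\frac{2j-1}{2j+3}$.

Since $0\le s\le\sigma$ and $\sigma$ is large, Stirling's formula gives $\pi_n\gtrsim1/\sigma$. Also $n\ge qT/2$. So $u_1=\pi_n^2n^2/(T\gamma)\gtrsim1$, and therefore $u_j\gtrsim j^{-3/2}$ for odd $j\le L$. For odd $j\in[L/2+1,L]$, we also have

$$\frac{v_j}{u_j}=\frac{r_j^2}{(j-1)\sigma^2}\ge\frac{\eta^2(j-1)^3}{16\sigma^2}\gtrsim1 .$$

Summing over these $j$ gives $\sum_j\min(u_j,v_j)\gtrsim L^{-1/2}\gtrsim\ell/\sigma$. With (4), this proves $s+1\gtrsim\ell$. ∎

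## C Proof for Explanation-Preserving Attacks

*Proof of Theorem 2.* Multiplying a profile of order $m^*$ by $1-j/T$ gives a strict profile of every order $m<m^*$.

(a) Let $F_0$ be a strict profile of order $m$. Let $\tilde\pi$ be the hypergeometric law of $J$, and put

$$F(j)=F_0(j)\,\frac{\pi_j\tilde\pi_0}{\tilde\pi_j\pi_0}.$$

Then $F(0)=1$, and $\mathbb E[F(J)P(J)]=0$ holds exactly for $\deg P\le m$. Since $\tilde\pi\to\pi$, we have $\phi:=\max_{j\ge1}|F(j)|<1$ for large $d$.

If $|I\cap A|=a$ and $|I\setminus A|=b$, then

$$\Pr(I\subseteq z\mid J=j)=\frac{\binom ja\binom{k-j}b}{\binom Ta\binom{d-T}b},$$

which is a polynomial in $j$ of degree at most $|I|$. So $F(J)$ is orthogonal to every polynomial of degree at most $m$ in $z_1,\dots,z_d$. Set

$$g'_{\hat y'}=g_{\hat y'}+\theta\,(1-F(J)),\qquad \theta=\frac{1-2p}{1+\phi}.$$

This function lies in $[0,1]$ and equals $g_{\hat y'}$ when $J=0$. It has the same order-$m$ explanation as $g_{\hat y'}$, and its mean is $p+\theta>1/2$.

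For a unanimous input, we can instead fix the vote of each group once, independently, with these probabilities. By Hoeffding's inequality and a union bound, some outcome moves the mean and all $O(d^m)$ coefficients by at most $\binom dk^{-1/3}$. This gives the deterministic version.

(b) We use the standard decomposition of functions on $k$-sets (see Filmus, 2016). They split orthogonally into pairwise non-isomorphic, absolutely irreducible representations $\mathcal V_r$ of the symmetric group, for $0\le r\le\min(k,d-k)$. The dimensions are $D_r=\binom dr-\binom d{r-1}$, and $\mathcal V_0+\dots+\mathcal V_r$ is the space of polynomials of degree at most $r$.

The function $f_A(z)=F(|z\cap A|)$ has norm at most $1$ and lies in $\mathcal V_{m+1}+\dots+\mathcal V_T$. Let $\Pi_r$ be the projection onto $\mathcal V_r$. By Schur orthogonality, for any function $f$ and large $d$,

$$\mathbb E_A\langle f,f_A\rangle^2=\sum_{r=m+1}^T\frac{\|\Pi_rf\|^2\,\|\Pi_rf_A\|^2}{D_r}\le\frac{\|f\|^2}{D_{m+1}}.$$

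Consider the run in which every query is answered as though the vote were $\hat y'$ with probability $\theta$, independently of $z$. Its queries and its report do not depend on $A$. So the report meets $A$ with probability at most $eT/d$.

The answer to a query $\psi$ is in error by $\theta|\langle f,f_A\rangle|$, where $f=\psi(\cdot,\hat y')-\psi(\cdot,\hat y)$ has norm at most $2$. By Markov's inequality, this error exceeds $\xi$ with probability at most $4/(\xi^2D_{m+1})$. Give these answers whenever they are valid, and take a union bound over the $M$ queries. ∎

## D Proof for Certified Detection of Adversarial Features

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. For $0\le u\le1$,

$$\mathsf T_r(1+2u)\ge\tfrac12(1+2\sqrt u)^r\ge\tfrac12\exp(r\sqrt u).\tag{7}$$

**Lemma 2.** *Let $q<1/2$, let $r\ge1$ be an integer, and let $m\ge2qT+2r$. If $|G|\le1$ and $G$ is $\pi$-orthogonal to all polynomials of degree at most $m$, then $|G(0)|\le2\exp(-r^{3/2}/\sqrt T)$.*

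*Proof.* Assume $G(0)\ne0$, so that $2r\le m<T$. Put $R(j)=\mathsf T_r\big(1+2\frac{r-j}{T-r}\big)$, which is bounded by $1$ in absolute value on $[r,T]$. Let $j_0$ maximize $|GR|$ on $\{0,\dots,T\}$.

Suppose $j_0<r$. By Lemma 1, $j\mapsto(GR)(j+j_0)/(GR)(j_0)$ is a profile for $T-j_0$ features, of order $m-r-j_0>2qT$. This contradicts Theorem 1. So $j_0\ge r$, and $|G(0)|R(0)\le1$. Now apply (7). ∎

*Proof of Theorem 3.* First, $m^*(T,q)$ is nondecreasing in $T$. Indeed, let $F$ be a profile for $t\le T$ features, and let $X_t$ be the sum of the first $t$ of the $T$ bits. Then $\mathbb E[F(X_t)\mid X=j]$ is a profile of the same order, because $\mathbb E[P(X)\mid X_t]$ is a polynomial in $X_t$ of degree at most $\deg P$.

**Some modified feature has a large score.** We claim that there is an $\varepsilon>0$ such that, for large $d$, every successful attack has $|\hat g'_c(I)|\ge\varepsilon$ for some label $c$ and some $I\subseteq A$ with $1\le|I|\le m$.

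Otherwise there are successful attacks with $d\to\infty$, and with $|A|=t$ fixed, for which all these coefficients tend to $0$. For a label $c$ chosen below, put

$$G_d(j)=\mathbb E[g'_c\mid J=j]-p_c(\mathbf x').$$

Pass to a subsequence along which $G_d\to G$. If $\deg P\le m$, then $P(J)$ is a linear combination, with bounded coefficients, of the $\chi_I$ with $I\subseteq A$ and $|I|\le m$. Therefore $\mathbb E[G_d(J)P(J)]=\operatorname{Cov}(g'_c,P(J))\to0$. So $G$ is orthogonal under $\mathrm{Bin}(t,q)$ to all polynomials of degree at most $m$.

In case (a), take $c=\hat y$. Then $p_c(\mathbf x')\le1/2$ and $G_d(0)=1-p_c(\mathbf x')\ge\max_j|G_d(j)|$. So $G/G(0)$ is a profile of order $m>m^*(t,q)$, a contradiction.

In case (b), $G_d(0)=p_c(\mathbf x\setminus A)-p_c(\mathbf x')$. This has absolute value at least $\Delta/2$ for either the old or the new label, and we choose that label. This contradicts Lemma 2, applied to $t$ features with $r=\lfloor(T\ln^2(4/\Delta))^{1/3}\rfloor+1$.

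**Few features have large scores.** Put $K=\lceil9/\varepsilon^2\rceil$. Suppose that for some label, $K$ distinct sets $I$ of size at most $m$ have $|\hat g'_c(I)|\ge\varepsilon/3$. They involve at most $mK$ indicators $z_i$, which are asymptotically independent, uniformly in the choice of sets. With suitable signs, Cauchy–Schwarz gives

$$\frac{K\varepsilon}3\le\operatorname{Cov}\Big(g'_c,\sum_I\pm\chi_I\Big)\le\frac12\sqrt{K+o(1)},$$

which is false for large $d$. Hence at most $e:=CmK$ features have score at least $\varepsilon/3$.

Now suppose that the scores are estimated to within $\varepsilon/3$. Some modified feature has an estimate of at least $2\varepsilon/3$, and at most $e$ features do. That modified feature is therefore reported.

Finally, each of the $O(d^m)$ coefficients is the expectation of $\mathbb I(\text{vote}=c)\,(\chi_I-\mathbb E\chi_I)$, which is bounded independently of $d$. This gives the statistical query bound. Hoeffding's inequality and a union bound give the sample bound. ∎

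## E Proof for Threshold Voting

*Proof of Theorem 4.* Put $\vartheta=(1-\mu)/\mu$. Multiplying a profile by $1-j/T$ moves its values at $j\ge1$ into the open interval $(-\vartheta,1)$. So the attack $\theta(1-F(J))$ of Appendix C is valid for some $\theta>\mu$. In Appendix D, a successful attack has $p_{\hat y}(\mathbf x')\le1-\mu$, so $G/G(0)$ takes values in $[-\vartheta,1]$. The rest of both proofs is unchanged.

The bound $m^*_\mu\le2qT$ holds because its proof in Appendix B used only $F\le1$. For $\mu\le1/2$ we have $m^*_\mu\ge m^*$, and Theorem 1 applies.

Now let $\mu>1/2$. Take a profile of order $m\ge1$ with $F\ge-\vartheta$, and let $n=\lceil m/2\rceil$. Testing it against $U^2$ from Appendix B gives

$$0=\Phi^2+\sum_{j\ge1}u_jF(j)\ge\Phi^2-\vartheta(\Phi-\Phi^2).$$

Hence $\Pr(X<n)=\Phi\le1-\mu<1/2$. By the central limit theorem, $m\le2n\le2qT-\Omega(\sqrt T)$.

For the converse, we use the Chebyshev approximation of Nisan & Szegedy (1994). Let

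$$R(j)=\mathsf T_r\Big(1+2\,\frac{1-j}{T-1}\Big),\qquad r=\lceil\sqrt T\ln(2/\vartheta)\rceil.$$

By (7), $|R(j)|/R(0)\le\vartheta$ for $1\le j\le T$. Multiplying a profile of order $m^*$ by $R/R(0)$ therefore gives $m^*_\mu\ge m^*-r=2qT-O(\sqrt T)$. ∎
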